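\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ON}{\mathsf{N}}
\newcommand{\osL}{\operatorname{osL}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\shr}{\operatorname{shr}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\wnorm}[1]{\|#1\|_{\infty,[\eta]^{-1}}}

\title{Fast Implicit Networks with Arbitrary Activations\\ via Monotone Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An implicit neural network is evaluated by solving a fixed-point equation. Contraction in a weighted $\ell_\infty$-norm makes this equation well posed, but the standard iterations need a number of passes over the weights proportional to the condition number $\kappa$, the effective depth of the network.

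We reduce the dependence on $\kappa$ from linear to polylogarithmic. Every implicit network with scalar Lipschitz activations and $\ell_\infty$ one-sided Lipschitz constant below one can be evaluated to relative accuracy $\varepsilon$ by solving $\bigO(\log^5(n\kappa/\varepsilon))$ sparse diagonally dominant linear systems, and hence in nearly linear time. The weights may be signed and nonsymmetric. The activations are black boxes and need not be monotone, convex, or smooth; absolute value equations are a special case. The main tool is an inequality for the monotone envelopes of a non-expansive function, which yields an interval iteration with a rate independent of the network. For piecewise affine activations and polynomially bounded $\kappa/\varepsilon$, the algorithm places evaluation in $\mathsf{NC}$. In contrast, evaluation becomes $\mathsf{P}$-hard if the norm is Euclidean or if activations may have two inputs. Under a standard complexity assumption, Euclidean implicit networks therefore compute functions that no polynomially bounded family of $\ell_\infty$ networks can approximate.
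\end{abstract}

\section{Introduction}

In an implicit neural network~\citep{BKK19,EG21}, the hidden state is defined by an equation $x=\Phi(Ax+Bu+b)$. Such a model is usable only if the equation has a unique solution and the solution can be found quickly. Jafarpour, Davydov, Proskurnikov, and Bullo~\citep{JDPB21} address both requirements through contraction in a weighted $\ell_\infty$-norm. If the one-sided Lipschitz constant of the layer is less than one, then the solution is unique, and an average iteration finds it in $\bigO(\kappa\log(1/\varepsilon))$ steps, where $\kappa$ is a condition number. Their model, the Non-Euclidean Monotone Operator Network (NEMON), enforces this condition during training.

The number $\kappa$ also measures how far a signal can travel through the network before it dies out. The cost of the iteration is thus proportional to the effective depth, as it is for a feedforward network. For linear activations this cost can be avoided, because the equation is then a diagonally dominant linear system. For nonlinear activations it looks unavoidable, because the slope at which a neuron operates depends on all the neurons upstream. If the activations are not monotone, as with the absolute value, the sine, or a learned spline, then even the sign with which a neuron transmits a perturbation is unknown in advance.

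We show that the cost can be avoided for all of these activations. Up to logarithmic factors, a network with scalar activations that contracts in a weighted $\ell_\infty$-norm is no harder to evaluate than a linear one. We also show that this property distinguishes the $\ell_\infty$-norm from the Euclidean norm.

\subsection*{Related works}

\paragraph{Evaluation of implicit networks.}
The Picard iteration of~\citep{EG21}, the operator splittings of~\citep{WK20}, and the average iteration of~\citep{JDPB21} have iteration bounds that grow polynomially with a condition number. Sharp contractivity conditions are derived in~\citep{GPKB26}, and polynomial complexity guarantees for certified inference in~\citep{B26}. Parallel Newton methods for contractive recurrent models are studied in~\citep{G26}, and complexity-theoretic obstacles to parallelizing nonlinear recurrences in~\citep{MJLLS26}.

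\paragraph{Complementarity problems and absolute value equations.}
For ReLU or absolute value activations, a contracting fixed-point equation can be rewritten as a monotone linear complementarity problem. The classical interior point bound for such problems is $\sqrt n$ linear systems, up to logarithms~\citep{KMY91}; see~\citep{MVV26} for recent work on Newton steps. For quadratic programs over the nonnegative orthant, a nearly linear time algorithm for undirected Laplacians is given in~\citep{CPW21}, and a bound of about $n^{1/3}$ linear systems for symmetric M-matrices in~\citep{V25}. Both concern a symmetric matrix and a monotone nonlinearity. For absolute value equations~\citep{MM06} with a fixed $\ell_\infty$ contraction factor, the Gauss--Southwell rule takes $\Theta(n)$ sign flips in the worst case~\citep{CX26}. We know of no earlier algorithm for non-monotone activations, even for the absolute value, that takes nearly linear time with polylogarithmic dependence on $\kappa$.

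\paragraph{Techniques.}
Propagating boxes through an equation is a standard device of interval analysis~\citep{N90}. The doubled network that we use for this purpose adapts the embedded network of~\citep{JADBC22}. Our solver for the monotone subproblems combines a Fenchel gap in the style of Brezis and Ekeland~\citep{BE76}, iterative refinement~\citep{AKPS19}, and the sampling of scalar functions on a geometric grid~\citep{CPW21}. Its inner loop is related to iteratively reweighted least squares and to monotone Newton-type iterations~\citep{OR70}, and it uses a discrete form of the $L^1$ estimate of~\citep{BS73}. We use two deep results as black boxes: fast M-matrix solvers~\citep{AJSS19,CKK18} and interactive proofs with logarithmic-space verifiers~\citep{GKR15}.

\subsection*{Contributions}

First, we introduce the shrinkage of an interval under a non-expansive function and prove that it controls the error of monotone envelopes (Lemma~\ref{lem:env}). As a consequence, solving one monotone network halves the total shrinkage of a box around the fixed point, whatever the size and conditioning of the network (Theorem~\ref{thm:env}). Second, we solve each monotone network with polylogarithmically many linear systems (Theorem~\ref{thm:mon}). Third, we combine these results to evaluate every $\ell_\infty$-contracting network with scalar activations in nearly linear time (Theorem~\ref{thm:main}, our main result). Finally, we prove that evaluation is $\mathsf P$-hard for Euclidean contractions and for two-input activations (Theorem~\ref{thm:hard}), and we deduce a conditional separation in expressive power (Corollary~\ref{cor:sep}). All proofs are in the appendices.

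\section{Review material}\label{sec:review}

\paragraph{Notation.}
We write $[d]$ for the diagonal matrix with diagonal $d$, and $(z)_+=\max\{z,0\}$. Inequalities, absolute values, and positive parts of vectors and matrices are entrywise. The length of an interval $I$ is $|I|$. A function is non-expansive if it is $1$-Lipschitz. For $\eta\in\real^n_{>0}$, the norm $\wnorm{x}=\max_i|x_i|/\eta_i$ has the matrix measure
\[
\mu_{\infty,[\eta]^{-1}}(A)=\max_i\Big(a_{ii}+\sum_{j\ne i}|a_{ij}|\frac{\eta_j}{\eta_i}\Big).
\]

\paragraph{Implicit networks and one-sided Lipschitz constants.}
We consider the network
\begin{equation}\label{eq:inn}
x=\Phi(Ax+Bu+b)=:\ON(x),\qquad y=Cx+Du,
\end{equation}
where $x\in\real^n$, the input $u\in\real^r$ is fixed, and $\Phi(z)=(\phi_1(z_1),\dots,\phi_n(z_n))$ with Lipschitz functions $\phi_i:\real\to\real$. Let $\mathcal D_i$ be the smallest closed interval containing the difference quotients of $\phi_i$, and let $\mathcal D=\prod_i\mathcal D_i$. Then $\ON(x)-\ON(x')=[d]A(x-x')$ for some $d\in\mathcal D$ depending on $x$ and $x'$. We set
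\[
\osL(\ON)=\max_{d\in\mathcal D}\mu_{\infty,[\eta]^{-1}}([d]A),\qquad \Lip(\ON)=\max_{d\in\mathcal D}\wnorm{[d]A}.
\]
Both expressions are computed row by row, so they equal the essential suprema of the measure and of the norm of the Jacobian of $\ON$. We call the network \emph{$\ell_\infty$-contracting} if $\osL(\ON)<1$. Given bounds $\osL(\ON)\le\gamma$ with $\gamma\in[0,1)$ and $\Lip(\ON)\le\ell$, its condition number is
\[
\kappa=\frac{1+\ell}{1-\gamma}.
\]
As in~\citep[Theorem 2]{JDPB21}, the average map $x\mapsto(1-\alpha)x+\alpha\ON(x)$ with $\alpha=1/(1+\ell)$ is a contraction with factor $1-1/\kappa$. Hence $\ON$ has a unique fixed point $x^*$, and
\begin{equation}\label{eq:res}
\wnorm{x-x^*}\le\frac{\wnorm{x-\ON(x)}}{1-\gamma}\qquad\text{for all }x.
\end{equation}

\paragraph{M-matrices and linear solves.}
A nonsingular M-matrix is a matrix with nonpositive off-diagonal entries and a nonnegative inverse. If $K$ has nonpositive off-diagonal entries and $K\one\ge\one/N$ with $N>0$, then $K$ is a nonsingular M-matrix and $\|K^{-1}\|_\infty\le N$. A \emph{linear solve} takes a nonsingular M-matrix $K$, a vector $d$, and a tolerance $\zeta>0$, and returns any $\Delta$ with $\|K\Delta-d\|_\infty\le\zeta$.

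We use the following consequence of~\citep[Theorem 2]{AJSS19}, with the solver of~\citep{CKK18} as its subroutine. If $K$ has $m$ nonzero entries and $R\ge2$ bounds $m$, $\|K\|_\infty$, $\|K^{-1}\|_\infty$, and $\|d\|_\infty/\zeta$, then a linear solve takes expected time $m\log^{\bigO(1)}R$. The residual can be checked and a failed run repeated, so the answer is always correct.

\paragraph{Model of computation.}
Arithmetic operations, comparisons, integer parts, square roots, and evaluations of activations have unit cost. We do not count the cost of forming $Bu+b$ or $Cx+Du$. Statements about $\mathsf{NC}$, the class of problems with uniform Boolean circuits of polynomial size and polylogarithmic depth, refer to the usual bit model.

\section{Fixed-point equations and monotone envelopes}\label{sec:fixed}

In this section we study the equation
\begin{equation}\label{eq:fp}
x=\Phi(Ax).
\end{equation}
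For an integer $N\ge2$, we call it \emph{$N$-normalized} if $n\le N$, $\|A\|_\infty\le1-1/N$, and every $\phi_i:\real\to[-1,1]$ is non-expansive. An $N$-normalized equation is also $N'$-normalized for every $N'\ge N$, so it suffices to aim at accuracy $1/N$. We call the equation \emph{monotone} if $A\ge0$ and every $\phi_i$ is weakly increasing. Our analysis, but not our algorithm, uses the vector $w=(I_n-|A|^\top)^{-1}\one$. It satisfies
\begin{equation}\label{eq:w}
w^\top|A|=w^\top-\one^\top,\qquad w\ge\one,\qquad w^\top\one\le N^2.
\end{equation}

For a non-expansive $\phi$ and a compact interval $I$, define the \emph{shrinkage}
\[
\shr_\phi(I)=|I|-|\phi(I)|\ge0.
\]
It vanishes exactly when $\phi$ is affine on $I$ with slope $1$ or $-1$. For $c\ge1$, we call two weakly increasing non-expansive functions $\underline\phi,\overline\phi:\real\to\real$ a pair of \emph{$c$-envelopes} of $\phi$ on $I$ if $\underline\phi\le\phi\le\overline\phi$ on $I$ and
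\begin{equation}\label{eq:env}
\overline\phi(t_1)-\underline\phi(t_0)\le|J|-2\shr_\phi(J)+c\,\shr_\phi(I)\qquad\text{for every }J=[t_0,t_1]\subseteq I.
\end{equation}

\begin{lemma}[Monotone envelopes]\label{lem:env}
Let $\phi$ be non-expansive and let $I=[s_0,s_1]$ satisfy $\phi(s_0)\le\phi(s_1)$. Then
\begin{enumerate}
\item\label{env:1} the functions $\overline\phi(s)=\max_{[s_0,s]}\phi$ and $\underline\phi(s)=\min_{[s,s_1]}\phi$, extended by constants outside $I$, are $1$-envelopes;
\item\label{env:2} there are $\frac32$-envelopes that can be evaluated at any point with $\bigO(1)$ operations and evaluations of $\phi$.
\end{enumerate}
\end{lemma}

Part~\ref{env:1} says that the envelopes overestimate $|\phi(J)|$ by at most $\shr_\phi(I)-\shr_\phi(J)$. Any overestimate is thus matched by a decrease in shrinkage.

\subsection{The envelope iteration}

Let $X=\prod_iX_i\subseteq[-1,1]^n$ be a closed box containing $x^*$. The interval $(AX)_i=\sum_ja_{ij}X_j$ has length $\sum_j|a_{ij}||X_j|$. The \emph{total shrinkage} of $X$ is
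\[
S(X)=\sum_iw_i\shr_{\phi_i}\big((AX)_i\big).
\]
One step of the \emph{envelope iteration} consists of the following operations.
\begin{enumerate}
\item If $\phi_i$ is larger at the left endpoint of $(AX)_i$ than at the right endpoint, negate row $i$ of $A$ and replace $\phi_i(s)$ by $\phi_i(-s)$. This does not change the map $x\mapsto\Phi(Ax)$, the vector $w$, or the function $S$.
\item Choose $c$-envelopes $\underline\phi_i,\overline\phi_i$ of $\phi_i$ on $(AX)_i$.
\item Let $A^\pm=(\pm A)_+$ and let $\pi_i$ be the projection onto $X_i$. Solve
\begin{equation}\label{eq:double}
\overline x_i=\pi_i\,\overline\phi_i\big((A^+\overline x-A^-\underline x)_i\big),\qquad
\underline x_i=\pi_i\,\underline\phi_i\big((A^+\underline x-A^-\overline x)_i\big),
\end{equation}
and return $X'=\prod_i[\underline x_i,\overline x_i]$.
\end{enumerate}
In the variables $(\overline x,-\underline x)$, the system~\eqref{eq:double} is a monotone $2N$-normalized equation with weight matrix $\left[\begin{smallmatrix}A^+&A^-\\A^-&A^+\end{smallmatrix}\right]$.

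\begin{theorem}[Universal rate of the envelope iteration]\label{thm:env}
Let~\eqref{eq:fp} be $N$-normalized and let $x^*\in X\subseteq[-1,1]^n$. Then
\begin{enumerate}
\item\label{it:1} the system~\eqref{eq:double} has a unique solution, and $x^*\in X'\subseteq X$;
\item\label{it:2} $\displaystyle 2S(X')+\sum_i|X'_i|\le c\,S(X)$.
\end{enumerate}
\end{theorem}

With exact envelopes, the total shrinkage is at least halved in every step. With the envelopes of Lemma~\ref{lem:env}\ref{env:2}, the factor is $3/4$. In both cases the widths of the boxes obey a geometric bound with the same rate.

\subsection{Monotone fixed-point problems}

It remains to solve~\eqref{eq:double}.

\begin{theorem}[Monotone equations via linear solves]\label{thm:mon}
Let~\eqref{eq:fp} be monotone and $N$-normalized. A point $x$ with $\|x-x^*\|_\infty\le1/N$ can be computed with $\bigO(\log^3N)$ evaluations of each activation and $\bigO(\log^4N)$ linear solves. Each solve has tolerance $N^{-\bigO(1)}$, a right-hand side of norm $N^{\bigO(1)}$, and a matrix $I_n-A+\Lambda$, where $\Lambda$ is diagonal and $0\le\Lambda_{ii}\le\exp(\bigO(\log^2N))$.
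\end{theorem}

The proof has two parts. A convex gap function decreases by a constant factor when two one-sided correction problems are solved with $3\%$ multiplicative error at each neuron. This tolerance allows each nonlinearity to be replaced by a difference of functions whose slopes in logarithmic coordinates have magnitude between $1/E$ and $E$, with $E=\bigO(\log N)$. For such functions, a damped linearization contracts the residual in a weighted $\ell_1$-norm.

\begin{corollary}[Normalized equations via linear solves]\label{cor:norm}
Every $N$-normalized equation can be solved to $\ell_\infty$ accuracy $1/N$ with $\bigO(\log^4N)$ evaluations of each activation and $\bigO(\log^5N)$ linear solves.
\end{corollary}

\section{Complexity analysis of implicit neural networks}\label{sec:inn}

We now return to the network~\eqref{eq:inn}. Let $m$ be $n$ plus the number of nonzero entries of $A$.

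\begin{theorem}[Evaluation of $\ell_\infty$-contracting networks]\label{thm:main}
Consider the network~\eqref{eq:inn} with arbitrary Lipschitz activations. Suppose that $\eta$, $\gamma\in[0,1)$, and $\ell$ are given, with $\osL(\ON)\le\gamma$ and $\Lip(\ON)\le\ell$. Let $\varepsilon\in(0,\frac12]$ and $L=\log_2(n\kappa/\varepsilon)$. A point $x$ with
\[
\wnorm{x-x^*}\le\varepsilon\wnorm{x^*}
\]
can be computed
\begin{enumerate}
\item\label{main:1} deterministically, with $\bigO(L^5)$ evaluations of each activation, $\bigO(L^5)$ linear solves in diagonally dominant matrices of order $2n$ with $\bigO(m)$ nonzero entries, and $mL^{\bigO(1)}$ further operations;
\item\label{main:2} in expected time $mL^{\bigO(1)}$;
\item\label{main:3} in $\mathsf{NC}$, if the data are rational, the activations are piecewise affine and given by their pieces, and $\kappa/\varepsilon$ is bounded by a fixed polynomial in the input length.
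\end{enumerate}
\end{theorem}

Part~\ref{main:3} uses parallel matrix inversion, so its total work is polynomial but not nearly linear. The next corollary specializes the theorem to existing models. We write $\lambda_{\mathrm{pf}}$ for the Perron--Frobenius eigenvalue.

\begin{corollary}[NEMON, implicit deep learning, and absolute value equations]\label{cor:models}
\leavevmode
\begin{enumerate}
\item\label{mod:1} If the activations are weakly increasing and non-expansive and $\mu_{\infty,[\eta]^{-1}}(A)<1$, then Theorem~\ref{thm:main} applies with $\gamma=(\mu_{\infty,[\eta]^{-1}}(A))_+$ and $\ell=\wnorm{A}$.
\item\label{mod:2} Suppose that the activations are non-expansive, that $\lambda_{\mathrm{pf}}(|A|)<1$, and that a bound $R\ge\|(I_n-|A|)^{-1}\|_\infty$ is given. Then $x^*$ can be computed to relative $\ell_\infty$ accuracy $\varepsilon$ in expected time $m\log^{\bigO(1)}(nR/\varepsilon)$.
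\item\label{mod:3} For $A$ and $R$ as in~\ref{mod:2}, the same bound holds for the absolute value equation $z-A|z|=b$.
\end{enumerate}
\end{corollary}

\section{Theoretical comparisons}\label{sec:comp}

\paragraph{The average iteration.}
Consider the chain $x_1=1$, $x_{i+1}=\gamma x_i$, and any method that starts at zero and chooses each iterate in the span of the earlier values of $\ON$. After $k<n$ evaluations, coordinate $k+1$ is still zero and the error is at least $\gamma^k$. For large $n$, the linear dependence on $\kappa$ therefore cannot be removed by step sizes, momentum, or Anderson acceleration. Theorem~\ref{thm:main} avoids this obstruction by accessing $A$ and $\Phi$ separately.

\paragraph{Euclidean networks and two-input activations.}
Monotone operator networks~\citep{WK20} impose the Euclidean condition $\mu_2(A)=\lambda_{\max}(\frac12(A+A^\top))<1$, which holds whenever $\|A\|_2<1$. The MaxMin activation~\citep{ALG19} sorts consecutive pairs of coordinates and is non-expansive in the $\ell_\infty$-norm. Either change of model makes evaluation as hard to parallelize as any polynomial-time computation.

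\begin{theorem}[Hardness of neighboring models]\label{thm:hard}
Let $\mathcal L$ be a language in $\mathsf P$. For every $r$, one can construct in space $\bigO(\log r)$ a network $x=\Phi(Ax+Bu+b)$ with $n=r^{\bigO(1)}$ neurons and rational parameters in $[-1,1]$ such that, for all $u\in\{0,1\}^r$, we have $\|x^*\|_\infty\le\sqrt n$ and
\[
u\in\mathcal L\implies x_1^*\ge\tfrac7{12},\qquad u\notin\mathcal L\implies x_1^*\le\tfrac5{12}.
\]
The network can be chosen to have either
\begin{enumerate}
\item\label{hard:1} ReLU activations and $\|A\|_2\le1-1/(1152n^3)$, or
\item\label{hard:2} the MaxMin activation and $\|A\|_\infty\le1-1/(6n)$.
\end{enumerate}
\end{theorem}

Hence, unless $\mathsf P=\mathsf{NC}$, Theorem~\ref{thm:main}\ref{main:3} extends neither to the $\ell_2$-norm nor to two-input activations. The two results also compare what the models can represent. Consider a family of $\ell_\infty$-contracting networks~\eqref{eq:inn} with scalar output, indexed by the input dimension $r$. We call it \emph{polynomially bounded} if $n$, $1/(1-\gamma)$, the numbers $\eta_i$, $1/\eta_i$, $|\phi_i(0)|$, and $\Lip(\phi_i)$, and the magnitudes of all parameters are at most $r^{\bigO(1)}$.

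\begin{corollary}[Separation of the Euclidean and non-Euclidean models]\label{cor:sep}
Suppose that some language in $\mathsf P$ has no Boolean circuits, uniform or not, of polynomial size and polylogarithmic depth. Then there is a family of ReLU networks as in Theorem~\ref{thm:hard}\ref{hard:1}, with output $x_1^*$, that no polynomially bounded family of $\ell_\infty$-contracting networks approximates within $1/20$ at every point of $\{0,1\}^r$ for all $r$. This holds for every choice of scalar activations in the approximating family.
\end{corollary}

\section{Conclusion}

For networks with scalar activations, contraction in a weighted $\ell_\infty$-norm reduces evaluation to polylogarithmically many linear systems. Large effective depth is therefore asymptotically cheap in these models. For the same reason, and under the assumption of Corollary~\ref{cor:sep}, they cannot use this depth for general sequential computation, while Euclidean networks can.

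Our results are asymptotic. The constants in the proof of Theorem~\ref{thm:mon} are large, we have not optimized the exponent $5$, and we report no experiments. The envelope iteration has small constants and can be combined with any solver for monotone equations. It would be interesting to know whether it extends to activations acting on Euclidean blocks of fixed dimension, under a small-gain condition on the norms of the blocks of $A$.

\appendix

\section{Proofs of the results on monotone envelopes}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
Every non-expansive $f$ satisfies
\begin{equation}\label{eq:loop}
2\,|f([s,s'])|\le(s'-s)+|f(s')-f(s)|.
\end{equation}
Indeed, following $f$ from $s$ to $s'$ and then returning directly to $f(s)$ gives a closed path in $\real$ that visits both ends of $f([s,s'])$.

For part~\ref{env:1}, the running maximum and minimum are weakly increasing and non-expansive, and they enclose $\phi$ on $I$. Fix $J=[t_0,t_1]\subseteq I$, let $\pi$ be the projection onto the interval $\phi(J)$, and put $f=(\mathrm{id}-\pi)\circ\phi$. The map $\mathrm{id}-\pi$ is weakly increasing and non-expansive. Hence $f$ is non-expansive, vanishes on $J$, and satisfies $f(s_0)\le f(s_1)$. Write
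\[
f([s_0,t_0])=[-b_0,a_0],\qquad f([t_1,s_1])=[-b_1,a_1],\qquad a_0,a_1,b_0,b_1\ge0.
\]
Then
\begin{align}
\overline\phi(t_1)-\underline\phi(t_0)&=|\phi(J)|+a_0+b_1,\label{eq:e1}\\
|\phi(I)|&=|\phi(J)|+\max\{a_0,a_1\}+\max\{b_0,b_1\}.\label{eq:e2}
\end{align}
Because $f(s_0)\le f(s_1)$, we have
\[
(f(s_0))_+\le\min\{a_0,a_1\},\quad(f(s_1))_+\le a_1,\quad(-f(s_0))_+\le b_0,\quad(-f(s_1))_+\le\min\{b_0,b_1\}.
\]
Applying~\eqref{eq:loop} on $[s_0,t_0]$ and on $[t_1,s_1]$, and then these four bounds, gives
\begin{align*}
|I|-|J|&\ge2(a_0+b_0+a_1+b_1)-|f(s_0)|-|f(s_1)|\\
&\ge a_0+\max\{a_0,a_1\}+b_1+\max\{b_0,b_1\}.
\end{align*}
By~\eqref{eq:e2}, this says that $a_0+b_1\le\shr_\phi(I)-\shr_\phi(J)$. Substituting in~\eqref{eq:e1} and using $|\phi(J)|=|J|-\shr_\phi(J)$ proves~\eqref{eq:env} with $c=1$.

For part~\ref{env:2}, let $e=|I|-(\phi(s_1)-\phi(s_0))\in[0,|I|]$. By~\eqref{eq:loop}, $e\le2\shr_\phi(I)$. If $e=0$, then $\phi$ has slope one on $I$, and both envelopes of part~\ref{env:1} equal $\phi$ there. Otherwise, divide $I$ into $\lceil16|I|/e\rceil$ equal cells. Their length $h$ lies in $[e/17,e/16]$. Let $f$ be the piecewise affine interpolant of $\phi$ on this grid. It is non-expansive, agrees with $\phi$ at $s_0$ and $s_1$, and satisfies $|f-\phi|\le h/2$ on $I$. Hence $|\shr_f(J)-\shr_\phi(J)|\le h$ for every $J\subseteq I$.

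Let $\underline f,\overline f$ be the envelopes of $f$ from part~\ref{env:1}, and set $\overline\phi=\overline f+h/2$ and $\underline\phi=\underline f-h/2$. These functions enclose $\phi$ on $I$, and
\[
\overline\phi(t_1)-\underline\phi(t_0)\le h+|J|-2\shr_f(J)+\shr_f(I)\le|J|-2\shr_\phi(J)+\shr_\phi(I)+4h.
\]
Since $4h\le e/4\le\frac12\shr_\phi(I)$, they are $\frac32$-envelopes.

Finally, $s\mapsto s-f(s)$ is weakly increasing on $I$ with total increase $e$. Therefore $f(s')\le f(s)$ whenever $s'\le s-e$. It follows that $\overline f(s)$ is the maximum of $f$ on $I\cap[s-e,s]$, and $\underline f(s)$ is its minimum on $I\cap[s,s+e]$. Each of these windows meets at most $19$ cells, and only those cells need to be examined.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
For part~\ref{it:1}, the right-hand side of~\eqref{eq:double} is a contraction of $(\real^{2n},\|\cdot\|_\infty)$, so it has a unique fixed point. Let $\mathcal C$ be the nonempty closed set of pairs $(\underline y,\overline y)\in X\times X$ with $\underline y\le x^*\le\overline y$. Take such a pair and let $Y$ be the corresponding box. The interval $(AY)_i\subseteq(AX)_i$ has the endpoints $t_0=(A^+\underline y-A^-\overline y)_i$ and $t_1=(A^+\overline y-A^-\underline y)_i$, and it contains $z=(Ax^*)_i$. Thus
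\[
\underline\phi_i(t_0)\le\underline\phi_i(z)\le\phi_i(z)=x_i^*\le\overline\phi_i(z)\le\overline\phi_i(t_1).
\]
The projection $\pi_i$ is weakly increasing and fixes $x_i^*$. So the contraction maps $\mathcal C$ into itself, and its fixed point lies in $\mathcal C$.

For part~\ref{it:2}, apply~\eqref{eq:env} with $I=(AX)_i$ and $J=(AX')_i$. Since $\pi_i$ is non-expansive,
\[
|X_i'|\le\sum_j|a_{ij}||X_j'|-2\shr_{\phi_i}\big((AX')_i\big)+c\,\shr_{\phi_i}\big((AX)_i\big).
\]
Multiply by $w_i$, sum over $i$, and use $w^\top|A|=w^\top-\one^\top$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:norm}]
We use Theorem~\ref{thm:mon}, which is proved in Appendix~\ref{app:mon}. Let $\delta=1/(10N^3)$ and start from $X=[-1,1]^n$, for which $S(X)\le2N^2$. In each step, use the envelopes of Lemma~\ref{lem:env}\ref{env:2} and solve~\eqref{eq:double} to accuracy $\delta/4$, regarding it as a $40N^3$-normalized equation. Move each computed endpoint outward by $\delta/4$ and intersect with $X$. The next box $X''$ obtained in this way satisfies $X'\subseteq X''\subseteq X$ and $|X''_i|\le|X'_i|+\delta$.

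For intervals $J'\subseteq J''$ we have $\shr_\phi(J'')\le\shr_\phi(J')+|J''|-|J'|$. Theorem~\ref{thm:env} and~\eqref{eq:w} therefore give
\[
S(X'')\le\tfrac34S(X)+N^2\delta,\qquad|X_i''|\le\tfrac32S(X)+\delta.
\]
After $\bigO(\log N)$ steps, $S\le5N^2\delta=1/(2N)$. One more step gives a box that contains $x^*$ and has all widths at most $1/N$.
\end{proof}

\section{Solving monotone equations}\label{app:mon}

Throughout this appendix, \eqref{eq:fp} is monotone and $N$-normalized, and $M=I_n-A$. For every diagonal $\Lambda\ge0$, the matrix $M+\Lambda$ has a nonnegative inverse with $\|(M+\Lambda)^{-1}\|_\infty\le N$. By~\eqref{eq:w}, $w^\top M=\one^\top$. Since $A\one\le\one$ and $A^\top w\le w$,
\begin{equation}\label{eq:psd}
\xi^\top[w]M\xi\ge\sum_iw_i\xi_i^2-\tfrac12\sum_{i,j}w_ia_{ij}(\xi_i^2+\xi_j^2)\ge0\qquad\text{for all }\xi\in\real^n.
\end{equation}

\subsection{Equations with bounded logarithmic slopes}

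For $E\ge1$, we call $f:(0,\infty)\to(0,\infty)$ \emph{$E$-regular} if
\[
\theta^Ef(s)\le f(\theta s)\le\theta^{1/E}f(s)\qquad\text{for all }s>0\text{ and }\theta\in(0,1].
\]
Such functions are increasing. Finite maxima and minima of $E$-regular functions are $E$-regular.

\begin{lemma}[Damped linearization]\label{lem:inner}
Let $p_i$ and $1/q_i$ be $E$-regular for every $i$, and define $d(t)=Mt+p(t)-q(t)$ for $t>0$, where $p$ and $q$ act coordinatewise. Suppose that $t^0>0$ and $\tau>0$ satisfy $q(t^0)\ge\tau\one$ and $\tau\one\le d(t^0)\le D\one$. Then $\bigO(E^2\log(ND/\tau))$ linear solves produce a vector $t$ with $0<t\le t^0$ and $0\le d(t)\le\tau\one$.
\end{lemma}

\begin{proof}
Set
\[
k_1=\Big\lceil(2E+1)\ln\frac{2D}\tau\Big\rceil,\qquad k_*=k_1+\Big\lceil5E^2\ln\frac{4N^2D}\tau\Big\rceil,\qquad\zeta_k=\Big(1-\frac k{k_*}\Big)\frac\tau{10E^2N^2}.
\]
We perform steps $k=0,\dots,k_*-1$ and maintain the invariant that $0<t\le t^0$ and $d(t)\ge\zeta_k\one$ before step $k$. Products, quotients, and maxima of vectors are entrywise. Write $d=d(t)$ and $v=p(t)+q(t)$. Since $q$ is decreasing, $v\ge\tau\one$. Define
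\[
\Lambda=\big[(2E\max\{d,v\}+v)/t\big].
\]
With one linear solve of tolerance $\zeta_0/(2k_*)$, find $\Delta$ such that $h=(M+\Lambda)\Delta$ satisfies
\begin{equation}\label{eq:window}
d-\zeta_k\one\le h\le d-\zeta_{k+1}\one.
\end{equation}
The next iterate is $t'=t-\Delta$. Primes denote quantities evaluated at $t'$.

\emph{Size of the step.} We have $0\le h\le d$ and
\[
(M+\Lambda)t=d-p(t)+q(t)+2E\max\{d,v\}+v\ge(2E+1)d\ge(2E+1)h.
\]
Since $(M+\Lambda)^{-1}\ge0$, the vector $\xi=\Delta/t$ has entries in $[0,1/(2E+1)]$. In particular $0<t'\le t$.

\emph{The new residual.} Let $a=(p(t)-p(t'))+(q(t')-q(t))$. Regularity and Bernoulli's inequality show that the ratios $p_i(t'_i)/p_i(t_i)$ and $q_i(t_i)/q_i(t'_i)$ lie in $[1-E\xi_i,\,1-\xi_i/E]$. As $E\xi_i\le\frac12$, we obtain
\begin{equation}\label{eq:a}
\xi v/E\le a\le2E\xi v\le\Lambda\Delta.
\end{equation}
Moreover $d'=d-M\Delta-a=(d-h)+\Lambda\Delta-a$. Therefore
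\begin{equation}\label{eq:dprime}
\zeta_{k+1}\one\le d'\le\zeta_0\one+\Lambda\Delta-a,
\end{equation}
and the invariant is preserved. We also have the $\ell_1$ estimate
\begin{equation}\label{eq:l1}
w^\top\Lambda\Delta=w^\top h-\one^\top\Delta\le w^\top d.
\end{equation}

\emph{First phase.} The bound on $\xi$ gives $\Lambda\Delta\le v+\frac{2E}{2E+1}(d-v)_+$. Also $v-a\le v'$, because $q(t')\ge q(t)$. By~\eqref{eq:dprime},
\[
(d'-v')_+\le\zeta_0\one+\tfrac{2E}{2E+1}(d-v)_+.
\]
Hence, before every step $k\ge k_1$, the entries of $(d-v)_+$ are at most $\tau/2+(2E+1)\zeta_0\le\tau$, and so $d\le2v$. By~\eqref{eq:dprime} and~\eqref{eq:l1}, each step increases $w^\top d$ by at most $N^2\zeta_0$. Since $k_1\le6ED/\tau$, we have $w^\top d\le N^2(D+k_1\zeta_0)\le2N^2D$ before step $k_1$.

\emph{Second phase.} For $k\ge k_1$, the bound $d\le2v$ and~\eqref{eq:a} give $\Lambda\Delta\le(4E+1)\xi v\le5E^2a$. By~\eqref{eq:dprime} and~\eqref{eq:l1},
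\[
w^\top d'\le\Big(1-\frac1{5E^2}\Big)w^\top d+N^2\zeta_0.
\]
After the last step, $w^\top d\le\tau/2+5E^2N^2\zeta_0=\tau$. The claim follows because $w\ge\one$ and $d\ge0$.
\end{proof}

\subsection{One-sided problems with multiplicative error}

From now on we fix
\[
Q=6N^2\ge24,\qquad T=Q^4,\qquad\tau=Q^{-12},\qquad\lambda=1.03.
\]
For an increasing function $H:\real\to\real$, define
\[
\Gamma(H)=\{(s,H(s)):s\ge0\}\cup\{(0,e):0\le e\le H(0)\}.
\]

\begin{lemma}[One-sided correction]\label{lem:onesided}
Let $H_1,\dots,H_n$ be increasing and $Q$-Lipschitz, with $|H_i(0)|\le Q^3$. Using $\bigO(\log N)$ values of each $H_i$, known within $\tau/2$, and $\bigO(\log^3N)$ linear solves, one can compute $t\in(0,T]^n$ with the following property. Let $e=-Mt$. For every $i$ there are $(s^\circ,e^\circ)\in\Gamma(H_i)$ and $\lambda_1,\lambda_2\in[1/\lambda,\lambda]$ such that
\[
|t_i-\lambda_1s^\circ|\le2Q\tau,\qquad|e_i-\lambda_2e^\circ|\le2Q\tau.
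\]
The linear solves satisfy the bounds stated in Theorem~\ref{thm:mon}.
\end{lemma}

\begin{proof}
Let $E=\bigO(\log N)$ be the smallest power of two with $\lambda^E\ge2Q^5/\tau$, and let $\omega(s)=\min\{s^E,s^{1/E}\}$. Consider the grid $s_k=\tau\lambda^k$, $k=0,1,\dots$, up to its first point in $[T,\infty)$. Fix a coordinate and omit its index. From the approximate values of $H$, compute numbers $\alpha_k$ and $\beta_k$ with
\[
\alpha_k-(H(s_k))_+\in[\tau,2\tau],\qquad\beta_k-(-H(s_k))_+\in[\tau,2\tau].
\]
They are at most $2Q^5$. Define
\[
p(s)=\max_k\alpha_k\,\omega(s/s_k),\qquad q(s)=\max_k\beta_k\,\omega(s_k/s).
\]
Then $p$ and $1/q$ are $E$-regular. We claim that, for $s\in[\tau,T]$,
\begin{equation}\label{eq:pq}
\begin{aligned}
(H(s/\lambda))_++\tau&\le p(s)\le\lambda(H(\lambda s))_++3\tau,\\
(-H(\lambda s))_++\tau&\le q(s)\le\lambda(-H(s/\lambda))_++3\tau.
\end{aligned}
\end{equation}
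The lower bounds follow by choosing a grid point in $[s/\lambda,s]$ for $p$ and in $[s,\lambda s]$ for $q$. For the upper bounds, every value of $\omega$ that occurs is at most $(\lambda T/\tau)^{1/E}\le\lambda$. This bounds the terms of $p$ with $s_k\le\lambda s$ and the terms of $q$ with $s_k\ge s/\lambda$. All other terms are at most $2Q^5\lambda^{-E}\le\tau$. This proves~\eqref{eq:pq}. In particular, for each $s\in[\tau,T]$ there are $\lambda',\lambda''\in\{1,\lambda\}$ with
\begin{equation}\label{eq:sandwich}
\lambda''H(s/\lambda)-3\tau\le p(s)-q(s)\le\lambda'H(\lambda s)+3\tau.
\end{equation}

Take $t^0=T\one$. By~\eqref{eq:pq}, $q(t^0)\ge\tau\one$, and the entries of $d(t^0)$ lie between $T/N-\lambda Q^3-3\tau\ge\tau$ and $D=Q^6$. Lemma~\ref{lem:inner} gives $t\in(0,T]^n$ with $p(t)-q(t)-\tau\one\le e\le p(t)-q(t)$.

Suppose that $t_i\ge\tau$. The set $\{\lambda_2H(t_i/\lambda_1):\lambda_1,\lambda_2\in[1/\lambda,\lambda]\}$ is a compact interval. By~\eqref{eq:sandwich}, $e_i$ lies within $4\tau$ of it. Take $s^\circ=t_i/\lambda_1$ and $e^\circ=H(s^\circ)$ for a nearest point.

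Suppose that $t_i<\tau$. Then $e_i=(At)_i-t_i\ge-\tau$. Since $p-q$ is increasing, \eqref{eq:sandwich} at $s=\tau$ gives
\[
e_i\le\lambda'H(\lambda\tau)+3\tau\le\lambda'H(0)+2Q\tau.
\]
If $H(0)\ge0$, then $e_i$ lies within $2Q\tau$ of $[0,\lambda'H(0)]$. If $H(0)<0$, then $|e_i-\lambda'H(0)|\le2Q\tau$. In both cases the claim holds with $s^\circ=0$ and $\lambda_2=\lambda'$.

It remains to bound the data of the linear solves. Along the iteration of Lemma~\ref{lem:inner}, we have $t\ge\exp(-k_*/(2E))\,t^0\ge\exp(-\bigO(\log^2N))\one$. The vectors $d$ and $p(t)$ have entries $N^{\bigO(1)}$. So does $q(t)$, because $d\ge0$ gives $q(t)\le t+p(t)$. Hence $\Lambda_{ii}\le\exp(\bigO(\log^2N))$. The tolerance $\zeta_0/(2k_*)$ is $N^{-\bigO(1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mon}}

\begin{proof}
\emph{Regularization.} Let $\psi_i(s)=(1-2/Q)\phi_i(s)+s/Q$, and let $\hat x$ be the fixed point of $x\mapsto\Psi(Ax)$. By~\eqref{eq:res},
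\[
\|\hat x-x^*\|_\infty\le N\|x^*-\Psi(Ax^*)\|_\infty\le3N/Q=1/(2N).
\]
The difference quotients of $\psi_i$ lie in $[1/Q,1-1/Q]$. Thus $\sigma_i=\psi_i^{-1}-\mathrm{id}$ has difference quotients in $[1/Q,Q]$, and $|\sigma_i(0)|\le Q$. The point $\hat x$ solves $M\hat x+\sigma(\hat x)=0$.

\emph{The gap function.} Let $f_i$ be a primitive of $\sigma_i$, let $f_i^*$ be its convex conjugate, and define
\[
g_i(\xi,\upsilon)=f_i(\xi)+f_i^*(\upsilon)-\xi\upsilon=\int_\xi^{\sigma_i^{-1}(\upsilon)}(\upsilon-\sigma_i(s))\,ds.
\]
The bounds on the difference quotients give
\begin{equation}\label{eq:gbounds}
\frac{(\upsilon-\sigma_i(\xi))^2}{2Q}\le g_i(\xi,\upsilon)\le\frac{Q(\upsilon-\sigma_i(\xi))^2}2.
\end{equation}
For $x\in\real^n$, write $y=-Mx$ and set
\[
G(x)=\sum_iw_ig_i(x_i,y_i)=\sum_iw_i\big(f_i(x_i)+f_i^*(y_i)\big)+x^\top[w]Mx.
\]
By~\eqref{eq:psd}, $G$ is convex. By~\eqref{eq:gbounds} and~\eqref{eq:w}, $G(0)\le Q^4$ and
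\begin{equation}\label{eq:Gres}
\|Mx+\sigma(x)\|_\infty\le\sqrt{2QG(x)}.
\end{equation}

\emph{The update.} Suppose that $G(x)\le Q^4$. For each of the two signs, define
\[
H_i^\pm(s)=\pm\big(\sigma_i(x_i\pm s)-y_i\big).
\]
These functions have difference quotients in $[1/Q,Q]$, and $|H_i^\pm(0)|\le Q^3$ by~\eqref{eq:Gres}. Let $t^\pm$ be the vectors given by Lemma~\ref{lem:onesided}, and set $x'=x+\frac14(t^+-t^-)$. We claim that
\begin{equation}\label{eq:Gdec}
G(x')\le\tfrac78G(x)+4Q^7\tau.
\end{equation}

Fix a sign and a coordinate. Write $H=H_i^\pm$ and $g=g_i(x_i,y_i)$, and define $U(s)=\int_0^sH$ and $V(e)=\int_0^eH^{-1}$. These functions are convex and vanish at zero. Expanding the definition of $g_i$ gives
\begin{equation}\label{eq:expand}
0\le g_i(x_i\pm s,y_i\pm e)=g+U(s)+V(e)-se,
\end{equation}
with equality on the left when $e=H(s)$. Taking $e=0$ or $s=0$ shows that $U\ge-g$ and $V\ge-g$. Let $\chi=\chi_i^\pm$ be $1$ if $H(0)\le0$, and $0$ otherwise. Every $(s^\circ,e^\circ)\in\Gamma(H)$ satisfies
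\begin{equation}\label{eq:curve}
U(s^\circ)+V(e^\circ)\le s^\circ e^\circ-\chi g,\qquad s^\circ e^\circ+g\ge0.
\end{equation}
On the graph of $H$, this follows from equality in~\eqref{eq:expand} and from $U,V\ge-g$. At the other points of $\Gamma(H)$ we have $\chi=0$ and $s^\circ=0$, and $V(e^\circ)\le0$ because $H^{-1}\le0$ on $[0,H(0)]$.

Let $\tilde s=\lambda_1s^\circ$ and $\tilde e=\lambda_2e^\circ$ with $\lambda_1,\lambda_2\in[1/\lambda,\lambda]$. Convexity and~\eqref{eq:curve} give
\begin{align*}
2U(\tilde s/2)+2V(\tilde e/2)&\le\lambda_1(U(s^\circ)+g)+\lambda_2(V(e^\circ)+g)-(\lambda_1+\lambda_2)g\\
&\le\lambda(s^\circ e^\circ+g)+\lambda(1-\chi)g-2g/\lambda\\
&\le\lambda^3\tilde s\tilde e+c_i^\pm g,\qquad\text{where }c_i^\pm=\lambda^5+\lambda(1-\chi_i^\pm)-2/\lambda.
\end{align*}
The last step uses $s^\circ e^\circ+g\le\lambda^2\lambda_1\lambda_2(s^\circ e^\circ+g)\le\lambda^2\tilde s\tilde e+\lambda^4g$. Thus the function
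\[
F_i(s,e)=U(s/2)+V(e/2)-\tfrac12\lambda^3se
\]
satisfies $F_i(\tilde s,\tilde e)\le\frac12c_i^\pm g$.

We have $|H(s)|\le Q^3+Q|s|$ and $|H^{-1}(e)|\le Q(Q^3+|e|)$. Hence both partial derivatives of $F_i$ are bounded in magnitude by $Q^5$ on $[-2T,2T]^2$. For $t=t^\pm$ and $e=-Mt$, the point $(t_i,e_i)$ lies in $[-T,T]^2$. Lemma~\ref{lem:onesided} therefore gives $F_i(t_i,e_i)\le\frac12c_i^\pm g+4Q^6\tau$. By~\eqref{eq:psd}, $\sum_iw_it_ie_i\le0$. Using~\eqref{eq:expand}, we conclude that
\begin{align*}
G(x\pm t/2)-G(x)&=\sum_iw_iF_i(t_i,e_i)+\Big(\frac{\lambda^3}2-\frac14\Big)\sum_iw_it_ie_i\\
&\le\frac12\sum_iw_ic_i^\pm g_i(x_i,y_i)+4Q^7\tau.
\end{align*}
Since $H_i^+(0)=-H_i^-(0)$, we have $\chi_i^++\chi_i^-\ge1$. Hence
\[
c_i^++c_i^-\le2\lambda^5+\lambda-4/\lambda=-0.534\ldots<-\tfrac12.
\]
The point $x'$ is the midpoint of $x+t^+/2$ and $x-t^-/2$, so convexity of $G$ proves~\eqref{eq:Gdec}.

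\emph{Conclusion.} Start at $x=0$. By~\eqref{eq:Gdec}, the bound $G\le Q^4$ is preserved, and after $k$ updates $G\le(7/8)^kQ^4+32Q^{-5}$. So $G(x)\le Q^{-3}$ after $\bigO(\log N)$ updates. We have $Mx+\sigma(x)=(M+\Lambda)(x-\hat x)$ for some diagonal $\Lambda\ge0$. By~\eqref{eq:Gres},
\[
\|x-\hat x\|_\infty\le N\sqrt2/Q\le1/(2N).
\]
Each update uses $\bigO(\log^3N)$ linear solves and $\bigO(\log N)$ approximate values of each $\sigma_i$, at arguments of magnitude $N^{\bigO(1)}$. Each such value is found by bisection with $\bigO(\log N)$ evaluations of $\phi_i$.
\end{proof}

\section{Proofs of the results on implicit neural networks}

\subsection{Proofs of results in Section~\ref{sec:inn}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\ON(0)=0$, then $x^*=0$. Otherwise, we reduce to an $N$-normalized equation with $N=\lceil2n\kappa^2/\varepsilon\rceil$.

\emph{Scaling.} Let $\rho=\kappa\wnorm{\ON(0)}$ and change variables by $x\mapsto\rho^{-1}[\eta]^{-1}x$. This replaces $A$ by $\rho A[\eta]$, and $\phi_i(s)$ by $\phi_i(s+(Bu+b)_i)/(\rho\eta_i)$. We may therefore assume that $\ON(x)=\Phi(Ax)$, $\eta=\one$, and $\|\ON(0)\|_\infty=1/\kappa$, with the same $\gamma$ and $\ell$. By~\eqref{eq:res} and the bound $\|\ON(0)\|_\infty\le(1+\ell)\|x^*\|_\infty$,
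\[
\kappa^{-2}\le\|x^*\|_\infty\le1.
\]
It suffices to find $x^*$ within $2/N$.

\emph{Removal of self-loops.} Let $R_i=\sum_{j\ne i}|a_{ij}|$. For $d\in\mathcal D_i$, the hypotheses give $da_{ii}+|d|R_i\le\gamma$ and $1-da_{ii}\in[1-\gamma,1+\ell]$. Hence, for every $v$, the function $\xi\mapsto\xi-\phi_i(a_{ii}\xi+v)$ is strictly increasing and has a unique zero $\chi_i(v)$. Moreover $|\chi_i(0)|\le|\phi_i(0)|/(1-\gamma)\le1$. Every difference quotient of $\chi_i$ has the form $d/(1-da_{ii})$ with $d\in\mathcal D_i$, and
\[
\frac{|d|R_i}{1-da_{ii}}\le1-\frac{1-\gamma}{1-da_{ii}}\le1-\frac1\kappa\le1-\frac1N.
\]
Thus $\psi_i(s)=\chi_i\big(R_is/(1-1/N)\big)$ is non-expansive, and $|\psi_i|\le2$ on $[-1,1]$. Let $\tilde a_{ij}=(1-1/N)a_{ij}/R_i$ if $j\ne i$ and $R_i>0$, and let $\tilde a_{ij}=0$ otherwise. Then $\|\tilde A\|_\infty\le1-1/N$ and $x^*=\Psi(\tilde Ax^*)$.

\emph{Computable activations.} Let $\theta=1/(6N^2)$. At each point of $\theta\mathbb Z\cap[-1,1]$, a fixed bisection procedure finds $\psi_i$ within $\theta^2$, using $\bigO(\log N)$ evaluations of $\phi_i$. The piecewise affine interpolant of these approximate values is $(1+2\theta)$-Lipschitz and lies within $\theta$ of $\psi_i$ on $[-1,1]$. Divide it by $1+2\theta$, which changes it by at most $5\theta$. Then project its values onto $[-1,1]$ and extend it by constants.

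The resulting function $\tilde\phi_i$ is non-expansive. It is never tabulated: one value costs two bisections. Since $x^*$ and $\tilde Ax^*$ lie in $[-1,1]^n$, we have $\|x^*-\tilde\Phi(\tilde Ax^*)\|_\infty\le6\theta$. By~\eqref{eq:res}, the solution of the $N$-normalized equation $x=\tilde\Phi(\tilde Ax)$ lies within $6N\theta=1/N$ of $x^*$.

Part~\ref{main:1} now follows from Corollary~\ref{cor:norm}, since $\log N=\bigO(L)$. Apart from linear solves, the algorithm performs $L^{\bigO(1)}$ sparse matrix-vector products and $L^{\bigO(1)}$ operations per neuron. The $E$-th roots in Lemma~\ref{lem:onesided} are iterated square roots.

For part~\ref{main:2}, the bounds in Theorem~\ref{thm:mon} allow us to use the solver of Section~\ref{sec:review} with $\log R=\bigO(L^2)$.

For part~\ref{main:3}, the algorithm has $L^{\bigO(1)}$ consecutive stages. Each consists of scalar computations performed independently at each neuron, sums or maxima over neurons, or a linear solve. Rational arithmetic, approximate square roots, and matrix inversion are in $\mathsf{NC}$~\citep{C85}. It remains to check that bit lengths stay polynomial.

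The numbers $\alpha_k$ and $\beta_k$ have slack $\tau$ and can be chosen with $\bigO(L)$ bits. The only requirement on $\Delta$ in Lemma~\ref{lem:inner} is the window~\eqref{eq:window}, of width $N^{-\bigO(1)}$. The vectors $t$ and $1/t$ and the matrices $M+\Lambda$ and $(M+\Lambda)^{-1}$ are bounded by $\exp(\bigO(L^2))$. It therefore suffices to compute $d$ and $\Lambda$ to $L^{\bigO(1)}$ bits, solve for the center of the window, and round $\Delta$ to a fixed dyadic grid with $L^{\bigO(1)}$ bits. The iterates $t$ and $x$ are sums of such vectors, up to fixed constants and factors. Each box endpoint is either an earlier endpoint or a computed coordinate shifted by $\delta/4$. All these quantities thus have $L^{\bigO(1)}$ bits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
Part~\ref{mod:1} follows from $\mathcal D\subseteq[0,1]^n$, as in~\citep[Theorem 4]{JDPB21}.

For part~\ref{mod:2}, the Neumann series gives $\|A\|_\infty\le R$. One linear solve yields $\eta$ with $\one\le(I_n-|A|)\eta\le2\cdot\one$. Then $\one\le\eta\le2R\one$ and $|A|\eta\le\eta-\one\le(1-\frac1{2R})\eta$. Apply Theorem~\ref{thm:main} with $\gamma=\ell=1-\frac1{2R}$ and accuracy $\varepsilon/(2R)$.

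For part~\ref{mod:3}, the solution is $z^*=Ax^*+b$, where $x^*=|z^*|$ is the fixed point of $x\mapsto|Ax+b|$. Apply part~\ref{mod:2} with accuracy $\varepsilon/R$.
\end{proof}

\subsection{Proofs of results in Section~\ref{sec:comp}}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By~\citep{GKR15}, every language in $\mathsf P$ has a public-coin interactive proof whose verifier uses logarithmic space and polynomial time. The maximum acceptance probability over all provers is at least $2/3$ if $u\in\mathcal L$, and at most $1/3$ otherwise.

Add a clock to the verifier. For inputs of length $r$, its configurations form an acyclic graph with $k=r^{\bigO(1)}$ states, which can be constructed in space $\bigO(\log r)$. Let state $1$ be the initial state. Each nonterminal state $s$ has two successors $s_0$ and $s_1$, possibly equal, selected by a coin, by a bit from the prover, or by an input bit $u_j$. The coins are public, so the prover knows the current state. Hence the optimal acceptance probabilities $v^*\in[0,1]^k$ satisfy
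\begin{equation}\label{eq:bellman}
v_s^*=\begin{cases}
1\text{ or }0,&s\text{ accepts or rejects},\\
\frac12(v^*_{s_0}+v^*_{s_1}),&s\text{ tosses a coin},\\
\max\{v^*_{s_0},v^*_{s_1}\},&s\text{ reads a bit from the prover},\\
\max\{v^*_{s_0}-u_j,\ v^*_{s_1}-(1-u_j)\},&s\text{ reads }u_j.
\end{cases}
\end{equation}
In the last case, the term of the wrong successor is nonpositive. It suffices to construct networks with $|x_1^*-v_1^*|\le1/12$.

For part~\ref{hard:1}, write one inequality $v_s\ge(\text{term})$ for each affine term on the right of~\eqref{eq:bellman}. This gives a system $Fv\ge h$ with at most $2k$ rows. The matrix $F$ is independent of $u$, its rows have squared Euclidean norm at most $2$, and $h$ is affine in $u$. At each state, choose a row that is tight at $v^*$. These rows define a random walk from state $1$ to a terminal state. Let $y^*$ list the probabilities that the walk uses each row, and let $\mathbf e_1$ be the first unit vector. Conservation of probability and tightness give
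\[
F^\top y^*=\mathbf e_1,\qquad h^\top y^*=(y^*)^\top Fv^*=v_1^*.
\]
Let $z^*=(v^*,y^*)\in[0,1]^n$, and define
\[
Z=\begin{bmatrix}0&-F^\top\\F&0\end{bmatrix},\qquad c=\begin{bmatrix}\mathbf e_1\\-h\end{bmatrix},\qquad\beta=12n,\qquad\alpha=\frac1{4n\beta}.
\]
Then $Zz^*+c\ge0$ and $c^\top z^*=0$. Consider the network
\[
x=(Ax-\alpha c)_+,\qquad A=(1-\alpha/\beta)I_n-\alpha Z.
\]
The matrix $Z$ is skew-symmetric and $\|Z\|_2^2\le2n$. Thus
\[
\|A\|_2^2\le(1-\alpha/\beta)^2+2n\alpha^2\le1-\alpha/\beta=1-\frac1{576n^3},
\]
which implies the stated norm bound. The fixed point $x^*=(v,y)$ satisfies
\[
x^*\ge0,\qquad x^*/\beta+Zx^*+c\ge0,\qquad\|x^*\|_2^2/\beta+c^\top x^*=0.
\]
Multiply the second relation by $(z^*)^\top$, and use $(z^*)^\top Zx^*=-(x^*)^\top Zz^*\le c^\top x^*$ together with the third relation. This gives $\|x^*\|_2^2\le(z^*)^\top x^*$. Hence $\|x^*\|_2\le\|z^*\|_2\le\sqrt n$ and $(z^*)^\top x^*\le n$.

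The second relation reads $Fv\ge h-y/\beta$ and $F^\top y\le\mathbf e_1+v/\beta$. The third gives $v_1\le h^\top y$. Therefore
\[
v_1=(y^*)^\top Fv\ge v_1^*-\frac n\beta,\qquad v_1\le h^\top y\le(v^*)^\top F^\top y\le v_1^*+\frac n\beta,
\]
and $n/\beta=1/12$.

For part~\ref{hard:2}, let $\vartheta=1-1/(12k)$ and give each state $s$ a MaxMin pair, so that $n=2k$. Denote the larger output of the pair by $v_s$. Its two preactivations are the affine terms in~\eqref{eq:bellman}, with $v^*$ replaced by $\vartheta v$; if there is only one term, it is used twice. Then $\|A\|_\infty\le\vartheta=1-1/(6n)$. Induction from the terminal states shows that $v\in[0,1]^k$ and that each step increases the error by at most $1-\vartheta$. Thus $\|x^*\|_\infty\le1$ and $|v_1-v_1^*|\le k(1-\vartheta)=1/12$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Apply Theorem~\ref{thm:hard}\ref{hard:1} to the language in the hypothesis, and suppose that a polynomially bounded family approximates the resulting outputs within $1/20$. By~\eqref{eq:res}, the states and preactivations of this family are bounded by a polynomial in $r$ on $\{0,1\}^r$.

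Replace each activation by its interpolant on a grid of inverse-polynomial mesh covering this range, extended by constants. The new difference quotients lie in the convex hull of $\mathcal D_i\cup\{0\}$, so the bound $\osL\le\gamma$ is preserved. Next, round the grid values, the parameters, and $\eta$ to a much finer inverse-polynomial precision. The new network has a rational description of polynomial length and satisfies $\osL\le(1+\gamma)/2$. The residual of the old fixed point in the new network can be made smaller than any prescribed inverse polynomial. By~\eqref{eq:res}, we may assume that the output changes by at most $1/120$.

By Theorem~\ref{thm:main}\ref{main:3}, circuits of polynomial size and polylogarithmic depth, with this description built in, compute the new output within $1/120$. The total error is at most $1/20+1/60<1/12$. Comparing the result with $1/2$ therefore decides the language, a contradiction.
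\end{proof}

\end{document}
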